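# Deterministic Weakly Submodular Maximization over Matroids: A Nearly Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly submodular functions model many subset selection tasks in machine learning. We study deterministic algorithms for maximizing $h=f-c$ over a matroid with $n$ elements and rank $r$. Here $f$ is monotone and $\gamma$-weakly submodular for a fixed $\gamma<1$, and $c$ is a non-negative modular cost. Known deterministic guarantees are polynomially small in $r$, even when $c=0$.

For every matroid and every integer $d\le\log r$, we give a deterministic algorithm that makes $O(nr)+\exp(\tilde O(r^{1/d}))$ oracle calls to $f$. It returns an independent set $\tilde S$ with $h(\tilde S)\ge(\log r)^{-O(d)}f(\mathrm{OPT})-c(\mathrm{OPT})$. In particular, quasi-polynomially many calls give ratio $r^{-\delta}$ for every $\delta>0$.

We also prove a nearly matching lower bound. For $d\le\sqrt{\ln r}$, deterministic algorithms with $\exp(r^{1/d})$ calls have ratio $O(e^{-\Omega(d)})$, even for a partition matroid and $c=0$. In this range, the two bounds determine the logarithm of the optimal deterministic ratio up to a factor $O(\log\log r)$.

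## 1 Introduction

The submodularity ratio of Das & Kempe (2011) explains why greedy methods work for objectives that lack diminishing returns. Sparse regression and Bayesian experimental design are standard examples. Applications often charge for each selected element and also restrict which elements can be selected together.

**Driving Problem.** Let $f$ be monotone and $\gamma$-weakly submodular, let $c\ge0$ be modular, and let $(V,\mathcal I)$ be a matroid. We consider
$$\mathrm{OPT}\in\arg\max_{S\in\mathcal I}\ h(S),\qquad h=f-c .$$
Zhu, Basu & Pavan (2024) studied the unconstrained case $\mathcal I=2^V$. Chen, Feldman & Karbasi (2018) studied the case $c=0$.

**Hardness.** Since $h$ can be negative, guarantees treat its two terms separately. We say that an algorithm has *ratio* $\alpha$ if its output satisfies $h(\tilde S)\ge\alpha f(\mathrm{OPT})-c(\mathrm{OPT})$. For $c=0$ this is the usual approximation ratio. Polynomially many oracle calls cannot beat $1-e^{-\gamma}$ by a constant, even under a cardinality constraint (Harshaw et al., 2019).

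**Randomized vs. Deterministic Algorithms.** Zhu et al. asked how many oracle calls are needed to obtain guarantees for weakly submodular objectives without randomness. In their unconstrained setting at most a factor $n$ is at stake, because the deterministic distorted greedy algorithm of Harshaw et al. makes $O(n^2)$ calls. For submodular $f$ and $c=0$, determinism is also affordable under a matroid constraint: Buchbinder & Feldman (2024) obtain $1-1/e-\delta$ in polynomial time. When $\gamma<1$ and a matroid is present, the known deterministic guarantees are far weaker.

| Result | Ratio | Oracle calls | Deterministic? |
|---|---|---|---|
| Residual random greedy (Chen et al., 2018) | $(1+1/\gamma)^{-2}$ | $O(nr)$ | No |
| Greedy (Gatmiry & Gomez-Rodriguez, 2018; Zhang et al., 2026) | $\Theta(r^{-1/2})$ | $O(nr)$ | Yes |
| This paper, algorithm | $r^{-\delta}$, any $\delta>0$ | $O(nr)+2^{\mathrm{polylog}\,r}$ | Yes |
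| This paper, algorithm | $(\log r)^{-O(d)}$ | $O(nr)+\exp(r^{1/d})$ | Yes |
| This paper, lower bound | at most $O(e^{-\Omega(d)})$ | $O(nr)+\exp(r^{1/d})$ | Yes |

*Table 1: Results for matroids and fixed $\gamma<1$. The first two rows assume $c=0$. In the last two, $1\le d\le\sqrt{\ln r}$.*

**State of the Art Algorithms.** For $c=0$, Fu et al. (2026) improved the randomized ratio of Chen et al. to one that tends to $1-1/e$ as $\gamma\to1$. Feldman & Ward (2026) showed that the standard greedy algorithm has no constant ratio, and Zhang et al. (2026) showed that its ratio is $\Theta(r^{-1/2})$. These two results concern one algorithm. We ask about all of them: *what is the best ratio that a deterministic algorithm can achieve with a given number of oracle calls?*

**Our Contributions.** We give a deterministic algorithm for every matroid (Theorem 2) and a lower bound against every deterministic algorithm (Theorem 8). Together they yield the following trade-off.

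**Theorem 1.** *Fix $\gamma\in(0,1)$, let $r$ be sufficiently large, and let $1\le d\le\sqrt{\ln r}$. The best ratio $\alpha^*$ of a deterministic algorithm with $O(nr)+\exp(r^{1/d})$ oracle calls satisfies*
$$(\log r)^{-O(d)}\ \le\ \alpha^*\ \le\ 20\,e^{-(1-\gamma)d/70}.$$

For example, fix $\xi\in[1/2,1)$. With a budget of $\exp(\exp((\ln r)^{\xi}))$ calls beyond the first $O(nr)$, the optimal ratio is $\exp(-(\ln r)^{1-\xi+o(1)})$.

The bounds concern calls to $f$. For partition and graphic matroids, the running time of our algorithm is also polynomial in its query bound. For general matroids, one step may use exponential computation on the matroid, although it calls $f$ only $O(r^2)$ times.

### 1.1 Related Works

**Weakly Submodular Maximization.** Thiery & Ward (2022) obtain matroid guarantees in terms of a second parameter that controls removals. They show that this parameter can be of order $r^{1-\gamma}$, and our lower bound uses the same phenomenon. For $f-c$, Jin et al. (2021) and Zhu et al. (2024) select elements by gain per unit cost. We use this rule with prices that double, a device also used by Azar & Gamzu (2012).

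**Derandomization and Rounding.** Buchbinder & Feldman (2018) derandomize by maintaining explicit distributions of small support. Our algorithm maintains nested products of such distributions. Reductions to partition matroids were studied by Bérczi et al. (2021). General matroids do not admit them with constant loss (Leichter et al., 2022; Abdolazimi et al., 2023), and we construct one only after thinning the ground set. That step uses an ordering argument of Chekuri et al. (2014) and the induction method of Talagrand (1995).

**Deterministic Lower Bounds.** Our adversary is a resisting oracle in the tradition of Nemirovski & Yudin (1983). Its analysis nests the exponential-weights potential of Freund & Schapire (1997). The separation of Hart & Nisan (2018) for correlated equilibria was a source of intuition. For submodular functions, a recent preprint (arXiv:2612.21633) shows that a deterministic ratio of exactly $1-1/e$ requires $\Omega(n^{4/3})$ calls under a cardinality constraint.

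## 2 Preliminaries

**Notations.** Let $n=|V|$ and write $f(A\mid S)=f(A\cup S)-f(S)$. For $w\in\mathbb R^V$, write $w(S)=\sum_{u\in S}w(u)$. The input satisfies $f(\emptyset)=0$. The matroid has rank $r\ge2$ and, without loss of generality, no loops.

**Definition 1 ($\gamma$-submodularity).** A monotone set function $\phi$ is *$\gamma$-weakly submodular* if $\sum_{u\in A}\phi(u\mid S)\ge\gamma\,\phi(A\mid S)$ for all $A,S$.

This property is preserved by non-negative combinations and by passing to $S\mapsto\phi(S\cup Z)$ for a fixed $Z$.

**Definition 2 ($\sigma$-partition).** A *transversal* of a partition is a set with at most one element from each part. A *$\sigma$-partition* of $T\subseteq V$ is a partition into parts of size at most $\sigma$ whose transversals are all independent.

**Definition 3 (light random set).** A random set is *$y$-light* if it contains each element with probability at most $y$.

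**Oracles.** The algorithm knows $\gamma$, $c$ and the matroid. It can request the exact value $f(S)$ of any set $S$, independent or not. We count these requests.

## 3 The Algorithm and Approximation Results

Fix an integer $1\le d\le r$ and set
$$\lambda=\lceil\log_2 2r\rceil,\qquad \sigma=2\lambda+\lceil\log_2(128/\gamma)\rceil,\qquad B=\lceil3\lambda/\gamma\rceil,$$
$$b=\lceil r^{1/d}\rceil,\qquad N_j=\sigma B^j,\qquad \theta=\frac{\gamma^2}{64\lambda N_d}.$$

### 3.1 Overview and Techniques

**Conditional Expectations.** Suppose we have a valuable set with a $\sigma$-partition. A random transversal retains a fraction $\Omega(\gamma/\sigma)$ of its value. To derandomize this directly, we would need an expectation over up to $r$ independent choices, which takes exponentially many calls. Solving small blocks separately also fails, because $f$ may vanish on each block.

**Our Algorithm.** We split the parts into $b$ blocks and build a short list of sets in each block. All lists are built together, so that a random choice of one set per list has high expected value. This expectation is small enough to compute exactly.

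The listed sets need not be independent, but each element occurs in few of them. This lets us replace the lists by transversals one at a time, recursively. Each level loses almost no value and increases the element frequencies by a factor at most $B$. Two preliminary steps produce the $\sigma$-partition.

> **Algorithm 1.**
> 1. *Select.* Start with empty sets $I_0,I_1,\dots$ and let $S=\bigcup_jI_j$. For $u\notin S$, let $j(u)$ be the least $j$ with $I_j+u\in\mathcal I$. The *price* of $u$ is $2^{j(u)}$, and $u$ is *eligible* if $\theta f(u\mid S)\ge2c(u)$. While $\sum_j2^j|I_j|<r$ and an eligible element exists, take an eligible $u$ maximizing $f(u\mid S)/2^{j(u)}$ and add it to $I_{j(u)}$.
> 2. *Thin.* Use Lemma 5 to find $T\subseteq S$ and a $\sigma$-partition of $T$.
> 3. *Round.* Return $\tilde S=\mathrm{Round}(T,f,\gamma f(T)/N_d,d)$, or $\emptyset$ if $T=\emptyset$.

> **Algorithm 2.** $\mathrm{Round}(U,\phi,v,j)$, where $U$ is a union of at most $b^j$ parts.
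> 1. If $j=0$, return a singleton in $U$ maximizing $\phi$.
> 2. Split $U$ into at most $b$ nonempty blocks $U_1,U_2,\dots$, each a union of at most $b^{j-1}$ parts. Give each block a list of $N_j$ sets, initially empty. Let $Z_i$ be a uniformly random entry of list $i$, independently for each $i$. Let $\mathrm{val}=\mathbb E\,\phi(\bigcup_iZ_i)$, and let $k_u$ count the entries containing $u$.
> 3. While $\mathrm{val}<(1-\frac1{2r^2})v$, add an element $u$ to one entry of its block's list. Choose $u$ and the entry to maximize the increase in $\mathrm{val}$ divided by $2^{k_u}$.
> 4. For $i=1,2,\dots$, define $\phi_i(A)=\mathbb E\,\phi\big(A_1\cup\dots\cup A_{i-1}\cup A\cup\bigcup_{i'>i}Z_{i'}\big)$ for $A\subseteq U_i$, and set $A_i=\mathrm{Round}(U_i,\phi_i,\mathbb E\,\phi_i(Z_i),j-1)$.
> 5. Return $\bigcup_iA_i$.

All expectations are computed by enumeration.

**Theorem 2.** *Algorithm 1 makes $O(nr)+\exp\big(O(d^2r^{1/d}\log(\lambda/\gamma))\big)$ oracle calls. It returns an independent set $\tilde S$ with*
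$$f(\tilde S)-c(\tilde S)\ \ge\ \frac{\gamma^3}{384\,\lambda\sigma B^d}\,f(\mathrm{OPT})-\frac13c(\mathrm{OPT}).$$

For fixed $\gamma$ the ratio is $(\log r)^{-O(d)}$. Taking $d=\lceil\delta\ln r/(2\ln\ln r)\rceil$ gives ratio at least $r^{-\delta}$ for large $r$, with $O(nr)+2^{\mathrm{polylog}\,r}$ calls.

### 3.2 Theoretical Analysis of Theorem 2

Lemma 3 analyzes selection. Lemma 4 leads to Lemma 5, which gives the thinning step. Lemma 6 leads to Lemma 7, which analyzes rounding.

#### 3.2.1 Useful Lemmas

**Lemma 3.** *The selected set $S$ has at most $r$ elements and is a union of at most $\lambda$ independent sets. Moreover,*
$$c(S)\le\frac\theta2f(S),\qquad f(S)\ge\frac\gamma3f(\mathrm{OPT})-\frac2{3\theta}c(\mathrm{OPT}).$$

*Proof.* Every price is at least $1$, so $|S|\le r$. When an element enters $I_j$, the sets $I_0,\dots,I_{j-1}$ are nonempty. Hence $2^j-1<r$, which gives $j\le\lambda-1$. Summing the eligibility condition gives the bound on $c(S)$.

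Let $v=f(\mathrm{OPT})-2c(\mathrm{OPT})/(\gamma\theta)$. We must show $f(S)\ge\gamma v/3$, so we may assume $f(S)<v$ throughout. By Definition 1, the eligible elements of $\mathrm{OPT}\setminus S$ have total marginal gain at least $\gamma(v-f(S))>0$. In particular, the loop ends only when the total price paid reaches $r$.

We have $2^{j(u)}=1+\sum_{i<j(u)}2^i$. If $i<j(u)$, then $I_i$ spans $u$, and $I_i$ spans at most $|I_i|$ elements of $\mathrm{OPT}$. During the loop, the total price of $\mathrm{OPT}\setminus S$ is therefore at most $r+\sum_i2^i|I_i|<2r$.

So a step with price $\pi$ multiplies $v-f(S)$ by at most $1-\gamma\pi/(2r)$. At the end, $f(S)\ge(1-e^{-\gamma/2})v\ge\gamma v/3$. ∎

Let $R_p$ contain each element of $S$ independently with probability $p$. For a nonempty down-closed family $\mathcal D\subseteq2^S$, define $\mathrm{dist}(T,\mathcal D)=\min\{|Z|:T\setminus Z\in\mathcal D\}$.

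**Lemma 4.** *For $p<1/2$, we have $\mathbb E\,2^{\mathrm{dist}(R_p,\mathcal D)}\le1/\Pr[R_{2p}\in\mathcal D]$.*

*Proof.* Use induction on $|S|$. The case $S=\emptyset$ is trivial. Fix $u\in S$ and let
$$\mathcal D_0=\{A\subseteq S-u:A\in\mathcal D\},\qquad \mathcal D_1=\{A\subseteq S-u:A+u\in\mathcal D\}.$$
Let $\mu_i=\Pr[R_{2p}-u\in\mathcal D_i]$ and $x=\mu_1/\mu_0\in[0,1]$.

If $u\notin T$, then $\mathrm{dist}(T,\mathcal D)=\mathrm{dist}(T,\mathcal D_0)$. If $u\in T$, the distance is at most both $\mathrm{dist}(T-u,\mathcal D_1)$ and $1+\mathrm{dist}(T-u,\mathcal D_0)$. The first bound is omitted when $\mathcal D_1$ is empty. Since $\min\{1/x,2\}\le1+2(1-x)$, induction gives
$$\mathbb E\,2^{\mathrm{dist}(R_p,\mathcal D)}\le\frac{1-p+p\min\{1/x,2\}}{\mu_0}\le\frac{1+2p(1-x)}{\mu_0}\le\frac1{\mu_0(1-2p(1-x))}.$$
The last denominator equals $\Pr[R_{2p}\in\mathcal D]$. ∎

**Lemma 5.** *With $O(r^2)$ oracle calls, one can deterministically find $T\subseteq S$ with $f(T)\ge\gamma f(S)/(32\lambda)$, together with a $\sigma$-partition of $T$.*

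*Proof.* Let $s=|S|$, $p=1/(4\lambda)$ and $t=\lfloor ps\rfloor$. If $f(S)=0$, take $T=\emptyset$. If $t=0$, take the best singleton, whose value is at least $\gamma f(S)/s$. Otherwise $t/s\ge1/(8\lambda)$.

*An ordering.* Every nonempty $A\subseteq S$ has an element $u$ that is spanned by $(R_{2p}\cap A)-u$ with probability at most $1/2$. Otherwise $R_{2p}\cap A$ would span, in expectation, more than half of a fixed basis of $A$. This is impossible, because its expected size is $|A|/(2\lambda)\le\mathrm{rank}(A)/2$.

By repeatedly placing such an element last, we order $S$ as $u_1,\dots,u_s$ so that each down-closed family
$$\mathcal F_i=\{A\subseteq S:\ u_i\notin\mathrm{span}(A\cap\{u_1,\dots,u_{i-1}\})\}$$
satisfies $\Pr[R_{2p}\in\mathcal F_i]\ge1/2$.

Call $T$ *bad* if $\mathrm{dist}(T,\mathcal F_i)\ge\sigma$ for some $i$. By Lemma 4 and Markov's inequality, $R_p$ is bad with probability at most $2s2^{-\sigma}$. Supersets of bad sets are bad, and $\Pr[|R_p|\ge t]\ge1/2$ by the standard bound on the binomial median. Hence a uniformly random $t$-subset is bad with probability at most $4s2^{-\sigma}\le\gamma/(32\lambda)$.

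*Choosing $T$.* For $A\subseteq S$ with $|A|\le t$, consider
$$\Big(1-\frac\gamma s\Big)^{t-|A|}\Big(1-\frac{f(A)}{f(S)}\Big)+\Pr[\text{a uniform $t$-subset of $S$ containing $A$ is bad}].$$
At $A=\emptyset$ this is at most $e^{-\gamma/(8\lambda)}+\gamma/(32\lambda)\le1-\gamma/(32\lambda)$. By Definition 1, adding a uniform element of $S\setminus A$ does not increase it in expectation.

Add a minimizing element $t$ times, using at most $s$ calls per step. Both terms are non-negative, so the resulting $T$ is not bad and has the required value.

*The partition.* Let $T'\subseteq T$ be the elements not yet assigned to a part, and let $u_i$ be the last of them. Since $T$ is not bad, there is $Z$ with $|Z|<\sigma$ such that $u_i$ lies outside $F=\mathrm{span}(T'\setminus(Z+u_i))$. Make $T'\setminus F$ the next part. It contains $u_i$ and is contained in $Z+u_i$.

The remaining elements lie in $F$, so they span no element of this part. Any transversal is therefore independent, as one sees by inserting its elements from the last part to the first. ∎

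For partition and graphic matroids one can simply take $T=S$. In a partition matroid, split a class of capacity $a$ into at most $a$ parts of size at most $\lambda$. In a graphic matroid, repeatedly remove the edges at a non-isolated vertex of degree less than $2\lambda$.

Call $\mathrm{Round}(U,\phi,v,j)$ *legal* if $\phi$ is non-negative, monotone and $\gamma$-weakly submodular, and some $(\gamma/N_j)$-light random set $R\subseteq U$ has $\mathbb E\,\phi(R)\ge v\ge0$.

**Lemma 6.** *In a legal call with $j\ge1$, step 3 terminates with $k_u\le3\lambda$ for every $u$.*

*Proof.* Let $Z=\bigcup_iZ_i$, independent of $R$. Monotonicity and Definition 1 give $\gamma(\phi(R)-\phi(Z))\le\sum_{u\in R}\phi(u\mid Z)$. Taking expectations,
$$v-\mathrm{val}\le\frac1{N_j}\sum_{u\in U}\mathbb E\,\phi(u\mid Z).$$
For a fixed $u$, the increases in $\mathrm{val}$ from its $N_j$ possible insertions sum to $\mathbb E\,\phi(u\mid Z)$. So the best increases of the individual elements sum to at least $v-\mathrm{val}$.

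Let $\Pi=\sum_{u\in U}2^{k_u}$. If the step chooses $u$, it multiplies $v-\mathrm{val}$ by at most $1-2^{k_u}/\Pi$ and multiplies $\Pi$ by $1+2^{k_u}/\Pi$. Thus $(v-\mathrm{val})\Pi$ never exceeds its initial value, which is at most $vr$.

Before each step, $v-\mathrm{val}>v/(2r^2)$, so $\Pi<2r^3$. Hence $2^{k_u}<4r^3\le2^{3\lambda}$ at all times. Every step increases some $k_u$, so the loop terminates. ∎

**Lemma 7.** *A legal call returns a transversal $A$ with $\phi(A)\ge(1-\frac1{2r^2})^\nu v$, where $\nu$ is the number of calls with $j\ge1$ in its recursion tree.*

*Proof.* For $j=0$ we have $|U|\le\sigma=N_0$, and therefore
$$v-\phi(\emptyset)\le\frac1\sigma\sum_{u\in U}\phi(u\mid\emptyset)\le\max_{u\in U}\phi(u\mid\emptyset).$$

Let $j\ge1$. By Lemma 6, each $Z_i$ is $(3\lambda/N_j)$-light, and $3\lambda/N_j\le\gamma/N_{j-1}$. Each $\phi_i$ is non-negative, monotone and $\gamma$-weakly submodular. So the $i$-th recursive call is legal, with $R=Z_i$.

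The first recursive call has target $\mathrm{val}\ge(1-\frac1{2r^2})v$. The value $\phi_i(A_i)$ is the target of the next call, and for the last block it equals $\phi(\bigcup_iA_i)$. The claim follows by induction. ∎

#### 3.2.2 Proof of Theorem 2

The root call is legal: take $R=T$ with probability $\gamma/N_d$ and $R=\emptyset$ otherwise. Each level of the recursion has at most $r$ calls, so $\nu\le r^2$. By Lemmas 5 and 7, $\tilde S$ is independent and
$$f(\tilde S)\ge\frac{\gamma f(T)}{2N_d}\ge\theta f(S).$$
Since $\tilde S\subseteq S$, Lemma 3 gives
$$h(\tilde S)\ge\frac\theta2f(S)\ge\frac{\gamma\theta}6f(\mathrm{OPT})-\frac13c(\mathrm{OPT}).$$

Selection and thinning use $O(nr)$ calls. At any time, at most $b$ lists are in use on each of the $d$ levels. So each expectation costs at most $N_d^{bd}$ calls. By Lemma 6, the recursion computes $\mathrm{poly}(r)N_d$ expectations. The stated bound follows from $\log N_d=O(d\log(\lambda/\gamma))$ and $bd\ge\ln r$. ∎

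## 4 The Lower Bound

In this section $V$ consists of $r$ pairs $\{u,\bar u\}$, so $n=2r$. Write $\bar S=\{\bar u:u\in S\}$. A set $S$ is independent if $S\cap\bar S=\emptyset$. We take $c=0$.

**Theorem 8.** *Fix $\gamma\in(0,1)$, let $r$ be sufficiently large, and let $1\le d\le\sqrt{\ln r}$. For every deterministic algorithm making at most $\exp(2r^{1/d})$ oracle calls, there is a normalized, monotone, $\gamma$-weakly submodular $f$ with $f(\mathrm{OPT})>0$ on which its output satisfies*
$$f(\tilde S)\le20\,e^{-(1-\gamma)d/70}f(\mathrm{OPT}).$$

### 4.1 Overview and Techniques

The adversary builds $f$ as a smoothed minimum of functions that we call *caps*. Every cap is large on a random base. Every new cap also lies well above all earlier answers, so those answers remain consistent.

The danger is that these margins accumulate and let the algorithm climb. To rule this out, we bound a query using a cap created when the algorithm *first came near it*. This bounds the query in terms of an earlier one that is far away. A potential with $k$ scales then shows that the answers stay small on independent sets. Each scale improves the bound by a constant factor.

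**Parameters.** The theorem is trivial for $d<6$, so assume $d\ge6$. Set
$$\epsilon=\frac{1-\gamma}{10},\qquad k=\lfloor d/3\rfloor,\qquad K=(1+\epsilon)^k,\qquad L=\lceil100kK/\epsilon\rceil,$$
$$q=\lfloor\exp(2r^{1/d})\rfloor+1,\qquad\Lambda=2\ln(q+1),\qquad m=L^5\Lambda^2,\qquad\rho=Lm,$$
and $z_i=\rho L^{1/\epsilon}(L^6\Lambda)^i$ for $0\le i\le k$. For fixed $\gamma$,
$$\ln z_k\le6\epsilon k^2+\frac{k+2}d\ln r+O(k\log k)\le\Big(\frac1{15}+\frac23+o(1)\Big)\ln r .$$
So for large $r$ we have $z_k\le n\le q$.

Let $Q_0=\emptyset$, and let $Q_1,Q_2,\dots$ be the algorithm's distinct nonempty queries. We append its output if necessary, which gives at most $q$ of them. We call $Q_0$ a query as well.

**Weights.** Let $\mathcal E_t=\{Q_i\cup\bar Q_j:i,j\le t\}$, so $|\mathcal E_t|\le e^\Lambda$. For $E=(E_1,\dots,E_k)\in\mathcal E_t^k$ and $0\le i\le k$, define
$$w_i^E(u)=(1+\epsilon)^{|\{j>i\,:\,u\in E_j\}|}.$$
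Let $\mathcal W_t$ be the set of averages of $\lceil L^2\Lambda\rceil$ vectors $w_0^E$ with $E\in\mathcal E_t^k$, repetitions allowed.

For $P\subseteq V$ and $w\in[1,K]^V$, define
$$g_{P,w}(S)=\psi\big(w(S\setminus P)\big)-|P\setminus S|-\chi\big((w-\mathbf 1)(P\setminus S)\big),$$
where $\psi(x)=x+\epsilon\max\{x-K\rho,0\}$ and $\chi(x)=\min\{x,(K\rho)^\epsilon x^{1-\epsilon}\}$. Near $P$ this function is modular with weights $w$. Far from $P$, additions gain slightly more and removals lose less.

Let $\mathcal B$ be the set of numbers $2n/(Ka)$, where $a\in[n/K,n]$ is a multiple of $1/L$. Thus $\mathcal B\subseteq[2/K,2]$.

**The Adversary.** Start with the single cap $C_0(S)=|S|$ and the answer $a_0=0$. On receiving $Q_t$, consider all $w\in\mathcal W_t$ and $\beta\in\mathcal B$ with
$$\beta\,w(V\setminus Q_t)\ge n/2.\tag{1}$$
For each such pair, put $g=g_{Q_t,w}$ and create the cap
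$$C(S)=m+\max_{i<t}\Big\{a_i+\beta\big(g(S)-g(Q_i)-\epsilon|S\triangle Q_i|\big)\Big\}.\tag{2}$$
Let $F_t(S)=-L\ln\sum_Ce^{-C(S)/L}$, summing over all caps created so far. The answer $a_t$ is $F_t(Q_t)$ rounded down to a multiple of $1/L$.

Let $F$ be the last $F_t$. Define $f(Q_t)=a_t$ on the queries and $f=F$ elsewhere. By construction, $f$ is consistent with every answer. The total number $N$ of caps is at most $1+qLn\exp(k\Lambda\lceil L^2\Lambda\rceil)$, so
$$\ln N\le L^3\Lambda^2,\qquad m\ge1+L\ln(NL^2).\tag{3}$$

### 4.2 Theoretical Analysis of Theorem 8

Lemmas 9 and 10 show that $f$ is a valid input with a large optimum. Lemma 11 bounds a query by an earlier one, and Lemma 12 bounds the potential. These two lead to Lemma 13, which shows that every independent query has small value.

#### 4.2.1 Useful Lemmas

**Lemma 9.** *The function $f$ is normalized, monotone and $\gamma$-weakly submodular. Also $|f-F|\le1/L$, and $f(Q)\le|Q|$ for every query $Q$.*

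*Proof.* *The functions $g$.* The first term of $g_{P,w}$ gives each $u\notin P$ a marginal gain in $[w(u),(1+\epsilon)w(u)]$ and ignores $P$. The second term is modular. For the third, $\chi$ is concave, $\chi(0)=0$, and its left derivative at $x>0$ is at least $(1-\epsilon)\chi(x)/x$. Hence for $0\le y\le x$,
$$(1-\epsilon)\,y\,\chi(x)/x\ \le\ \chi(x)-\chi(x-y)\ \le\ y\,\chi(x)/x .$$
So each term is $(1-\epsilon)$-weakly submodular, and so is $g$. The marginal gains of $g$ lie in $[1,(1+\epsilon)K]$.

*The caps.* For $A$ disjoint from $S$, (2) gives
$$|C(A\mid S)-\beta g(A\mid S)|\le\beta\epsilon|A|\le\epsilon\beta g(A\mid S).$$
Thus every cap, including $C_0$, is $(1-3\epsilon)$-weakly submodular and has marginal gains in $[1/K,3K]$.

*The smoothed minimum.* Fix $S$ and draw a cap with probability proportional to $e^{-C(S)/L}$. Then $F(A\mid S)=-L\ln\mathbb E\,e^{-C(A\mid S)/L}$. In particular $F(u\mid S)\ge1/K$ for $u\notin S$, and Jensen's inequality gives $F(A\mid S)\le\mathbb E\,C(A\mid S)$.

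Since $C(u\mid S)/L\le\epsilon$, the inequalities $-\ln y\ge1-y$ and $1-e^{-x}\ge x-x^2/2$ give $F(u\mid S)\ge(1-\epsilon)\mathbb E\,C(u\mid S)$. So $F$ is $(1-4\epsilon)$-weakly submodular.

*The correction at the queries.* Every cap created after time $t$ satisfies $C(Q_t)\ge m+a_t\ge F_t(Q_t)+m-1$. By (3),
$$0\le F_t(Q_t)-F(Q_t)\le L\ln\big(1+Ne^{-(m-1)/L}\big)\le1/L .$$
Hence $|f-F|\le1/L$. For nonempty $A$ disjoint from $S$, this gives $|f(A\mid S)-F(A\mid S)|\le2/L\le\epsilon F(A\mid S)$.

Therefore $f$ is monotone and $(1-6\epsilon)$-weakly submodular, and $1-6\epsilon\ge\gamma$. Finally, $f(\emptyset)=a_0=0$ and $a_t\le C_0(Q_t)=|Q_t|$. ∎

**Lemma 10.** $f(\mathrm{OPT})\ge n/9$.

*Proof.* Let $O$ be a uniformly random base, and consider a cap (2). The quantity $\beta w(O\setminus Q_t)$ is a sum of independent variables in $[0,2K]$, one per pair. By (1), its mean is at least $n/4$. The Chernoff bound shows that it is below $n/8$ with probability at most $e^{-n/(64K)}<1/N$. Fix $O$ for which this happens for no cap.

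The difference $g(O)-g(\emptyset)$ is at least $|O|$ and at least $w(O\setminus Q_t)$. Taking $i=0$ in (2) therefore gives $C(O)\ge m+(1-\epsilon)n/8\ge m+n/9$. The cap $C_0(O)=n/2$ satisfies the same final bound. So $f(O)\ge m+n/9-L\ln N-1/L\ge n/9$. ∎

For a query $X$, let $\tau(X)=\min\{t:|X\triangle Q_t|\le\rho\}$. Note that $\tau(Q_i)\le i$.

**Lemma 11.** *Let $X$ be a query with $t=\tau(X)\ge1$. Let $\beta\in\mathcal B$, and let $\omega=\mathbb E\,w_0^E$ for some random $E\in\mathcal E_t^k$. Suppose $\beta\,\omega(V\setminus X)\ge3n/4$. Then there is a query $Y$ with $\tau(Y)<t$ and $D:=|X\triangle Y|>\rho$ such that*
$$\frac{f(X)-f(Y)}\beta\le\mathrm{loss}-\frac{3\epsilon D}4,\qquad\text{where}\quad
\mathrm{loss}=\begin{cases}\omega(X)-\omega(Y)&\text{if }D<z_0,\\ |X\setminus Y|-(1+\epsilon)\,\omega(Y\setminus X)&\text{if }D\ge z_0.\end{cases}$$

*Proof.* Average $\lceil L^2\Lambda\rceil$ independent samples of $w_0^E$. By Hoeffding's inequality and a union bound over $V$, some $w\in\mathcal W_t$ satisfies $\|w-\omega\|_\infty\le K/L$. With $P=Q_t$,
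$$\beta w(V\setminus P)\ge3n/4-2Kn/L-2K\rho\ge n/2 .$$
So the cap $C$ for $(w,\beta)$ was created at time $t$, before $X$ was answered. Hence $f(X)\le C(X)$.

Let $Y=Q_i$ attain the maximum in (2) at $X$. Since $i<t$, we have $\tau(Y)<t$ and $D>\rho$. Moreover,
$$\frac{f(X)-f(Y)}\beta\le g(X)-g(Y)-\epsilon D+\frac m\beta,\qquad \frac m\beta\le\frac{KD}{2L}.$$

Because $|X\triangle P|\le\rho$, we have $g(X)=w(X)-w(P)$. Also $g(Y)\ge w(Y)-w(P)$. This gives $g(X)-g(Y)\le w(X)-w(Y)$.

If $D\ge z_0$, we instead use
$$g(X)\le K\rho,\qquad\psi\big(w(Y\setminus P)\big)\ge(1+\epsilon)w(Y\setminus X)-2K\rho,\qquad|P\setminus Y|\le|X\setminus Y|+\rho\le2D .$$
These give
$$g(X)-g(Y)\le|X\setminus Y|-(1+\epsilon)w(Y\setminus X)+4K\rho+\chi(2KD).$$
The last two terms total at most $6KD(\rho/D)^\epsilon\le6KD/L$.

In either case, replacing $w$ by $\omega$ costs at most $(1+\epsilon)KD/L$. All the errors together are at most $8KD/L\le\epsilon D/4$. ∎

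**The Potential.** For a pair of queries $W=(X,X')$, let $U=X\cup\overline{X'}$ and $J=X\cap\overline{X'}$. Put $K_i=(1+\epsilon)^i$ and write $w_i=w_i^E$. Define
$$\Phi_i=w_i(U)+K_iw_i(J)\qquad(0\le i\le k),$$
$$H_i=\epsilon\,w_i(E_i\setminus U)+\epsilon K_{i-1}w_i(J\setminus E_i)+\frac\epsilon{4k}|E_i\triangle U|\qquad(1\le i\le k).$$
The functions $\Phi_i$ interpolate between the modular function $\Phi_0=w_0(X)+w_0(\overline{X'})$ and $\Phi_k=|U|+K|J|$, which does not depend on $E$.

We have $0\le H_i\le K|E_i\triangle U|$. The sum $H_{>i}=\sum_{j>i}H_j$ depends on $E$ only through $E_{>i}=(E_{i+1},\dots,E_k)$. Since $w_{i-1}=w_i\cdot(1+\epsilon\mathbf 1_{E_i})$,
$$H_i=\Phi_i-\Phi_{i-1}+\epsilon\,w_i(E_i)+\frac\epsilon{4k}|E_i\triangle U|.\tag{4}$$

Fix a time $t\ge\max\{\tau(X),\tau(X')\}$. Let $\vartheta_i=L^2z_{i-1}$, and define
$$\Omega_0=H_{>0},\qquad\Omega_i=-\vartheta_i\ln\Big(e^{-\Lambda}\sum_{E_i\in\mathcal E_t}e^{-\Omega_{i-1}/\vartheta_i}\Big).$$
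Thus $\Omega_i$ is a function of $W$ and $E_{>i}$. Decreasing $t$ removes terms from the sums, so it cannot decrease $\Omega_k$.

The *Gibbs distribution* of $W$ draws $E_k,E_{k-1},\dots,E_1$ in this order. Given $E_{>i}$, it picks $E_i\in\mathcal E_t$ with probability proportional to $e^{-\Omega_{i-1}/\vartheta_i}$.

**Lemma 12.** *For $0\le i\le k$, we have $H_{>i}\le\Omega_i\le H_{>i}+z_i/L^3$. Under the Gibbs distribution,*
$$\mathbb E\sum_{j\le i}|E_j\triangle U|\le\frac{z_i}{KL^2}.$$

*Proof.* The case $i=0$ is trivial. The set $Q_{\tau(X)}\cup\overline{Q_{\tau(X')}}$ lies in $\mathcal E_t$ and is within distance $2\rho$ of $U$. Keeping only its term in the sum and using induction,
$$\Omega_i\le H_{>i}+2K\rho+z_{i-1}/L^3+\vartheta_i\Lambda\le H_{>i}+L^3\Lambda z_{i-1}=H_{>i}+z_i/L^3 .$$

In the other direction, $\Omega_i=\mathbb E[\Omega_{i-1}\mid E_{>i}]+\vartheta_i(\Lambda-\eta)$, where $\eta\le\Lambda$ is the entropy of $E_i$ given the value of $E_{>i}$. Iterating,
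$$\Omega_i\ge H_{>i}+\mathbb E\Big[\sum_{j\le i}H_j\ \Big|\ E_{>i}\Big].$$
Both remaining claims follow, since $H_j\ge\frac\epsilon{4k}|E_j\triangle U|$ and $4k/\epsilon\le L/K$. ∎

**Lemma 13.** *Every pair of queries $W=(X,X')$ satisfies*
$$\Gamma(W):=\frac K{2n}f(X)f(X')-|U|-K|J|\ \le\ n .$$

*Proof.* Let $\Omega(W)$ denote $\Omega_k$ at time $\max\{\tau(X),\tau(X')\}$. By Lemma 12, $0\le\Omega(W)\le n/2$. Choose $W$ maximizing $\Gamma+\Omega$. It suffices to show that this pair has $\Gamma(W)\le n/2$, so suppose otherwise.

Swapping $X$ and $X'$ replaces $U,J$ by $\bar U,\bar J$. Each family $\mathcal E_t$ is closed under this operation, so $\Gamma$ and $\Omega$ are unchanged. We may therefore assume $t:=\tau(X)\ge\tau(X')$. Below, all $\Omega_i$ are taken at time $t$, and $\mathbb E$ refers to the Gibbs distribution of $W$.

*Finding an earlier pair.* Both $f(X)$ and $f(X')$ lie in $[0,n]$. So $\Gamma(W)>n/2$ implies that both exceed $n/K$ and that $|J|\le f(X')/2$. In particular $|X|\ge f(X)>\rho$, which gives $t\ge1$. Also
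$$|\overline{X'}\setminus X|=|X'|-|J|\ge f(X')/2 .$$

Set $\beta=2n/(Kf(X'))\in\mathcal B$ and $\omega=\mathbb E\,w_0$. An element lying in every $E_j$ has $w_0(u)=K$. Hence Lemma 12 gives
$$\omega(V\setminus X)\ge K\Big(\frac{f(X')}2-\frac n{KL^2}\Big)\ge\frac38Kf(X').$$
So Lemma 11 applies and provides $Y$, $D$ and $\mathrm{loss}$. Let $W'=(Y,X')$, and write $\Delta G=G(W')-G(W)$ for any function $G$ of the pair. Then
$$\Delta\Gamma\ge-\mathrm{loss}-\Delta\Phi_k+3\epsilon D/4.\tag{5}$$
We will prove
$$\Delta\Omega_k\ge\mathrm{loss}+\Delta\Phi_k-\epsilon D/2.\tag{6}$$
Since $\tau(Y),\tau(X')\le t$, we have $\Omega(W')\ge\Omega_k(W')$. Thus (5) and (6) show that $W'$ has a larger value of $\Gamma+\Omega$, which is a contradiction.

*Changes at a fixed $E$.* Let $\pi_i(u)=K_iw_i(u)$ for $u\in\overline{X'}$, and $\pi_i(u)=w_i(u)$ otherwise. Then $1\le\pi_i\le K$. The definition of $\Phi_i$ and (4) give
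$$-\Delta\Phi_i=\pi_i(X\setminus Y)-\pi_i(Y\setminus X),\qquad\big|\Delta H_{>i}-(\Delta\Phi_k-\Delta\Phi_i)\big|\le\epsilon D/4.\tag{7}$$
In particular $|\Delta\Omega_0|\le KD$. The same bound then holds for every $\Delta\Omega_i$, because
$$\Delta\Omega_i=-\vartheta_i\ln\mathbb E\big[e^{-\Delta\Omega_{i-1}/\vartheta_i}\mid E_{>i}\big].\tag{8}$$

*Scales larger than $D$.* Let $\ell$ be the least index with $D<z_\ell$, or $\ell=k$ if there is none. For $i>\ell$ we have $\vartheta_i\ge L^2D$. Hoeffding's lemma, applied to (8), gives
$$\Delta\Omega_i\ge\mathbb E[\Delta\Omega_{i-1}\mid E_{>i}]-\frac{K^2D}{2L^2}.$$
Summing over these levels gives $\Delta\Omega_k\ge\mathbb E\,\Delta\Omega_\ell-\epsilon D/8$. For (6), it remains to show
$$\mathbb E\,\Delta\Omega_\ell\ge\mathrm{loss}+\Delta\Phi_k-3\epsilon D/8.\tag{9}$$

**Case 1:** $\ell=0$. Here $\Omega_0=H_{>0}$, and $-\mathbb E\,\Delta\Phi_0=\omega(X)-\omega(Y)=\mathrm{loss}$. So (9) follows from (7).

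**Case 2:** $\ell\ge1$. Here $D\ge z_{\ell-1}\ge z_0$. Fix $E$. By (8), there is $E^*\in\mathcal E_t$ such that $\Delta\Omega_\ell$ is at least the value of $\Delta\Omega_{\ell-1}$ at $(E^*,E_{>\ell})$. Let $\pi^*$ be the vector $\pi_{\ell-1}$ for this choice. Lemma 12, applied to both $W$ and $W'$, and (7) give
$$\Delta\Omega_\ell\ge\Delta\Phi_k+\pi^*(X\setminus Y)-\pi^*(Y\setminus X)-\epsilon D/4-D/L^3 .$$

We have $\pi^*(X\setminus Y)\ge|X\setminus Y|$. For the added elements, we compare $\pi^*$ with the vector $w_0$ of the original $E$.

- If $u\notin\overline{X'}$, then $\pi^*(u)\le(1+\epsilon)w_\ell(u)\le(1+\epsilon)w_0(u)$.
- If $u\in\overline{X'}$ and $u\in E_j$ for all $j<\ell$, then $\pi^*(u)\le(1+\epsilon)K_{\ell-1}w_\ell(u)\le(1+\epsilon)w_0(u)$.
- Every other $u$ lies in $U\setminus E_j$ for some $j<\ell$, and $\pi^*(u)\le K$.

Consequently,
$$\pi^*(Y\setminus X)\le(1+\epsilon)w_0(Y\setminus X)+K\sum_{j<\ell}|E_j\triangle U| .$$
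By Lemma 12, the last term has expectation at most $D/L^2$. Taking expectations proves (9), since $L^{-2}+L^{-3}\le\epsilon/8$. ∎

#### 4.2.2 Proofs of Theorems 8 and 1

*Proof of Theorem 8.* By Lemma 9, $f$ is a valid input. The output $\tilde S$ is an independent query, so the pair $(\tilde S,\tilde S)$ has $J=\emptyset$ and $|U|\le n$. Lemma 13 gives $f(\tilde S)\le2n/\sqrt K$. By Lemma 10,
$$\frac{f(\tilde S)}{f(\mathrm{OPT})}\le18(1+\epsilon)^{-k/2}\le20\,e^{-(1-\gamma)d/70}.\qquad∎$$

*Proof of Theorem 1.* Run Algorithm 1 with depth $\lceil2d\rceil$. Since $r^{1/(2d)}\ge e^{\sqrt{\ln r}/2}$, it makes at most $O(nr)+\exp(r^{1/d})$ calls for large $r$. Its ratio is $(\log r)^{-O(d)}$.

Conversely, when $n=2r$, the budget $O(nr)+\exp(r^{1/d})$ is at most $\exp(2r^{1/d})$ for large $r$. So Theorem 8 applies. ∎

## 5 Conclusion

We gave a deterministic algorithm for regularized weakly submodular maximization over any matroid, and a nearly matching lower bound. With $\exp(r^{1/d})$ oracle calls and $d\le\sqrt{\ln r}$, the optimal ratio decays exponentially in $d$, up to a factor $O(\log\log r)$ in the exponent.

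Three questions remain open. The first is whether that factor can be removed. The second is the optimal ratio with polynomially many calls: Theorem 8 bounds it by $e^{-\Omega(\sqrt{\log r})}$, while our algorithm needs quasi-polynomially many calls to reach $r^{-\delta}$. The third is whether Lemma 5 has an efficient deterministic implementation for a matroid given by an independence oracle.
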